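# Iterative Bayesian inversion without importance weights: attainable posteriors and large sample asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative ensemble smoothers move all members with one gain matrix applied to the data residual. With the usual gains they are biased for nonlinear models, and importance weights are added to remove the bias. We determine when the weights are needed if the gain, a common shift and the inflation of the measurement error may be chosen freely at each iteration. For a continuous forward model on $\mathbb R^d$ that is not affine and has no nonzero period, such updates take any prior density arbitrarily close in total variation to any other density, including the posterior. For a Gaussian prior, Gaussian noise and an arbitrary continuous model, the posterior can be approximated for all data if and only if the predicted data are independent of the parameter components associated with the periods. These are existence results. For Gaussian priors and whitened residuals that are bounded together with two derivatives, we also give explicit random gains. Combined with relaxation towards the prior, they reach a fixed accuracy in $O(d)$ iterations, and no choice of gains improves this order.

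**Keywords** Bayesian estimation · Ensemble smoothers · Importance weights · Controllability · Data assimilation

**Mathematics Subject Classification (2020)** 62F15 · 65C05 · 93B05

## 1 Introduction

In history matching and related inverse problems, the forward model is usually a simulator without an adjoint. Two common methods for this situation are the ensemble smoother with multiple data assimilation (ES-MDA, [13]) and ensemble randomized maximum likelihood (EnRML, [6]). Both repeatedly multiply the data residual of each member by a gain matrix that is shared by the whole ensemble.

Methods of this type are consistent for linear Gaussian models, but in general they converge to the wrong distribution as the sample size grows [14, 15]. Guarantees of accuracy concern problems that are close to Gaussian [5]; see [4] for a survey.

Consistency is therefore normally obtained by leaving the class of linear updates. Gaussian mixture methods add importance weights [21]. The feedback particle filter uses a gain that depends on the state [22]. Derivative-free Langevin methods estimate a local gradient for each sample [16, 19]. Pavliotis, Stuart and Vaes [16] point out that it is unclear whether iteration of ensemble Kalman updates can be made systematic for arbitrary inverse problems.

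The question takes a precise form in the work of Stordal [20] on the iterative adaptive Gaussian mixture smoother (IAGS). He observes that IAGS, ES-MDA and a version of EnRML have essentially the same update formula. He attributes the asymptotic optimality of IAGS, and its ability to represent several modes, to the weights. This leaves open whether the bias of the other methods belongs to the form of the update or only to the choice of its coefficients.

We show that it usually belongs to the coefficients. If the forward model is continuous, not affine and has no nonzero period, linear updates with suitable gains, shifts and inflation factors approximate every probability density. For Gaussian priors and noise, we give a necessary and sufficient condition for the posterior to be attainable for all data. It covers every continuous model, and it shows that weights can be dispensed with for $\mathcal G(x)=x^2$ but that no linear smoother suffices for $\mathcal G(x)=\sin x$. The coefficients in these two results depend on the problem, and the number of iterations is not bounded. For a class of bounded smooth models with Gaussian prior, we add an explicit algorithm and a matching lower bound in the dimension.

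The closest mathematical results concern residual neural networks viewed as control systems. Lie brackets are used there to steer ensembles of points [1, 10], and one nonlinear function is known to give universal interpolation or approximation under various conditions [3, 7, 11]. The latter results assume that the argument of the nonlinear function can be rescaled or that all affine vector fields are available. A smoother has neither option, since it can only translate the argument of the forward model. This is why periodicity appears. We also treat the scalar quadratic model, for which approximation by flows is known to fail [3].

Section 2 defines the smoothers and the algorithm. The results are stated in Section 3 and related to existing methods in Section 4. Section 5 concludes, and all proofs are in the Appendix.

## 2 Bayesian estimation

We consider

$$X\sim\mu,\qquad Y=\mathcal G(X)+\eta,\qquad \eta\sim N(0,R),$$

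where $\mathcal G:\mathbb R^d\to\mathbb R^{n_y}$, $R$ is positive definite and $\eta$ is independent of $X$. Given $Y=y$, the posterior $\pi=\pi_y$ is

$$\pi(dx)=\frac{g(x)\,\mu(dx)}{\mu(g)},\qquad g(x)=\exp\{-\tfrac12|R^{-1/2}(y-\mathcal G(x))|^2\}.$$

### 2.1 Iterative smoothers with linear updates

Start with an i.i.d. sample $\{X_0^i\}_{i=1}^N$ from $\mu$. A *linear update* is

$$X_j^i=X_{j-1}^i+b_j+K_j\big(y+\eta_j^i-\mathcal G(X_{j-1}^i)\big),\qquad \eta_j^i\sim N(0,k_jR),\tag{2.1}$$

with independent perturbations $\eta_j^i$. The shift $b_j\in\mathbb R^d$, the gain $K_j\in\mathbb R^{d\times n_y}$ and the inflation factor $k_j\ge0$ are the same for all members. A *linear smoother* is a finite sequence of such updates with deterministic coefficients.

The large sample form of ES-MDA has $b_j=0$ and

$$K_j=\operatorname{Cov}(X_{j-1},\mathcal G(X_{j-1}))\,\big[\operatorname{Cov}(\mathcal G(X_{j-1}))+k_jR\big]^{-1}.\tag{2.2}$$

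Square root versions use different gains for the mean and the anomalies, which corresponds to $k_j=0$ and a nonzero shift. Equation (2.1) involves no weights, resampling, derivatives or auxiliary variables, and the prior enters the recursion only through the initial sample.

### 2.2 A smoother with antithetic gains

We next describe a concrete way for a shared gain to use local information. Suppose that $\mu=N(m,C_p)$, and work with the whitened residual

$$r(x)=R^{-1/2}\big(y-\mathcal G(m+C_p^{1/2}x)\big),\qquad \Phi=\tfrac12|r|^2.$$

Let $\Xi$ be a $d\times n_y$ matrix of independent standard normal variables. Apply the gain $h\Xi$, run the model again, and apply the gain $-h\Xi$. A member at $x$ is displaced by

$$\Delta(x,\Xi)=h\Xi\big\{r(x)-r(x+h\Xi r(x))\big\}\approx-h^2\,\Xi\,Dr(x)\,\Xi\,r(x).\tag{2.3}$$

For every $n_y\times d$ matrix $A$ we have $\mathbf E[\Xi A\Xi]=A^T$. The mean displacement is therefore approximately $-h^2\nabla\Phi(x)$. Each member receives the adjoint at its own position, although all members use the same gain. Related mechanisms appear in extremum seeking [12] and in random finite differences [16, 19].

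To account for the prior we use the *relaxation step* of length $\tau$,

$$X\leftarrow m+e^{-\tau}(X-m)+\sqrt{1-e^{-2\tau}}\,\xi,\qquad \xi\sim N(0,C_p),\tag{2.4}$$

with $\xi$ drawn independently for each member. This is the proposal of [9] without an acceptance test, and it requires no model run.

**Algorithm 1** Antithetic gain smoother with step $\tau$ and $n$ cycles

1. Sample $X^1,\dots,X^N$ from $\mu$ and set $h=\sqrt{e^\tau-1}$.
2. For $j=0,\dots,n-1$, draw one matrix $\Xi_j$, set $K=hC_p^{1/2}\Xi_jR^{-1/2}$, and for each member:
   - set $X^i\leftarrow X^i+K(y-\mathcal G(X^i))$;
   - set $X^i\leftarrow X^i-K(y-\mathcal G(X^i))$;
   - apply a relaxation step of length $\tau$.
3. Apply a relaxation step of length $\sqrt{\tau d}$ and return the unweighted ensemble.

**Remark 1** The step (2.4) has the form (2.1) if the prior mean is treated as an additional measurement of $x$. Its gain is $(1-e^{-\tau})I$. We use it only in Theorems 3 and 4.

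## 3 Large sample asymptotics

Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. After $J$ updates, the members of a linear smoother are i.i.d. with some law $\nu_J$. For bounded measurable $f$,

$$\mathbf E\Big|N^{-1}\sum_{i=1}^Nf(X_J^i)-\pi(f)\Big|\le\|f\|_\infty\big(N^{-1/2}+2\|\nu_J-\pi\|\big).\tag{3.1}$$

We call a law $\nu$ *attainable* if $\|\nu_J-\nu\|$ can be made arbitrarily small by a linear smoother. Thus the asymptotic bias can be removed, uniformly over $\|f\|_\infty\le1$, exactly when $\pi$ is attainable.

The argument runs as follows. Small updates follow the vector fields $b+K\mathcal G$, and compositions of them follow Lie brackets of these fields. A particular combination of brackets acts as multiplication by a function. If one such multiplier is nonconstant, the Stone–Weierstrass theorem gives every smooth field with the same periods as $\mathcal G$. Otherwise $\mathcal G$ belongs to a short list, which we treat separately. In the other direction, updates commute with translation by a period, so they cannot reduce the overlap between a law and its translates.

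### 3.1 Assumptions and definitions

**A1** $\mathcal G$ is continuous and $\mu$ has a density.

**A2** $\mu=N(m,C_p)$ with $C_p$ positive definite.

**A3** The whitened residual is twice continuously differentiable, and for some $L\ge1$ and all $x$,

$$|r|^2\le L^2,\qquad\sum_{i}|\partial_ir|^2\le L^2,\qquad\sum_{i,k}|\partial_i\partial_kr|^2\le L^2.$$

The group of *periods* of the model is

$$\Lambda=\{p\in\mathbb R^d:\ \mathcal G(x+p)=\mathcal G(x)\text{ for all }x\}.$$

It includes any direction on which $\mathcal G$ does not depend.

Let $\mathcal R$ be the weak closure of the set of laws produced from $\mu$ by linear smoothers. Let $\mathcal C$ be the set of continuous vector fields $V$ with the following property: for each compact set $\Omega$, there are finite compositions $T_t$ of noise-free updates $x\mapsto x+b+K(y-\mathcal G(x))$ such that

$$\sup_{x\in\Omega}|T_t(x)-x-tV(x)|=o(t),\qquad t\downarrow0.$$

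Under A2 and A3, let $\lambda\in(0,1]$ be any constant such that $\lambda\operatorname{Var}_\pi f\le\pi(|\nabla f|^2)$ for all smooth $f$ in whitened coordinates. By the bounded perturbation principle [2], $\lambda=e^{-L^2/2}$ is always admissible.

### 3.2 Main results

**Lemma 1** *Assume A1.*

*(a) $\mathcal C$ is a convex cone, invariant under translation of the argument and closed under locally uniform limits. The smooth fields $V$ with $\pm V\in\mathcal C$ form a Lie algebra.*

*(b) $\mathcal R$ is closed under convolution with centered Gaussian laws. Every law in $\mathcal R$ that has a density is attainable.*

*(c) If $V\in\mathcal C$ is smooth and globally Lipschitz and $B$ is a constant matrix, the transition kernels of $dX=V(X)\,dt+B\,dW$ preserve $\mathcal R$.*

The next lemma is the main step. It requires no smoothness of $\mathcal G$.

**Lemma 2** *Under A1, at least one of the following holds.*

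*(i) $\mathcal C$ contains every smooth $\Lambda$-periodic vector field.*

*(ii) $\mathcal G$ is affine.*

*(iii) There is $v\ne0$ such that, with $t=v\cdot x$, all components of $\mathcal G$ lie in the same one of the spaces*

$$\operatorname{span}\{1,t,t^2\},\qquad\operatorname{span}\{1,e^t,e^{-t}\},\qquad\operatorname{span}\{1,\cos t,\sin t\}.$$

For $d=1$, the three spaces are closed under brackets, so flows are not enough. For the first two we use large gains, which fold the line.

**Lemma 3** *Assume A1 and $d=1$. If $\mathcal G$ is not affine and its components lie in the first or the second space of Lemma 2(iii), then $\mathcal R$ contains every probability measure.*

These lemmas give the first theorem.

**Theorem 1** *Assume A1. If $\mathcal G$ is not affine and $\Lambda=\{0\}$, every probability density on $\mathbb R^d$ is attainable. In particular, the posterior is attainable for every $y$ and $R$.*

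*Conversely, if A2 also holds and $\mathcal G$ is affine or $\Lambda\ne\{0\}$, some densities are not attainable.*

The first part allows non-Gaussian priors and any number of modes. Since the target is arbitrary, it also covers posteriors defined by non-Gaussian likelihoods.

When there are periods, the posterior may be attainable although other densities are not. For Gaussian priors we can decide this in every case.

**Theorem 2** *Assume A1 and A2. Let $p_1,\dots,p_q\in\Lambda$ be a basis of the linear span of $\Lambda$, and put*

$$U=(p_1^TC_p^{-1}X,\dots,p_q^TC_p^{-1}X),\qquad X\sim\mu,$$

*with $U$ constant if $q=0$. If $U$ and $\mathcal G(X)$ are independent, $\pi_y$ is attainable for every $y$. If they are not independent, there is a nonempty open set of data $y$ for which $\pi_y$ is not attainable.*

Independence holds automatically when $\Lambda$ is a linear subspace. Parameters that do not affect the data therefore cause no difficulty. Only discrete periods can force a bias.

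We now turn to Algorithm 1. Let $\nu_\Xi$ be the law of an output member conditional on the gains. The members are conditionally i.i.d., so (3.1) holds with $\mathbf E\|\nu_\Xi-\pi\|$ in the last term.

**Theorem 3** *Assume A2 and A3. Let $\delta=\tau d\le L^{-4}$ and $T=n\tau$. For an absolute constant $C$,*

$$\mathbf E\|\nu_\Xi-\pi\|\le C\big(L^4\sqrt{\delta T}+L^2\delta^{1/4}\big)+e^{L^2/4-\lambda T}.\tag{3.2}$$

*Let $0<\varepsilon<1$ and $T_0=\lambda^{-1}(L^2/4+\log(2/\varepsilon))$. For a suitable $\tau$, the right side is at most $\varepsilon$ after*

$$n=O\big(d\,L^8\,T_0\,(T_0+\varepsilon^{-2})\,\varepsilon^{-2}\big)$$

*cycles, each with two model runs per member.*

The factor $d$ cannot be removed, even by coefficients designed for the particular model.

**Theorem 4** *There are absolute constants $L$, $d_0$ and $c>0$ with the following property. For every $d\ge d_0$ there is a problem with $n_y=1$, satisfying A2 and A3, for which any deterministic sequence of at most $d/4$ linear updates and any number of relaxation steps produces a law $\nu$ with $\|\nu-\pi\|\ge c$.*

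## 4 Comparison with ES-MDA, EnRML and IAGS

Our results do not make the standard gain (2.2) consistent. They identify the problems for which no change of coefficients can do so. The negative statements in Theorems 2 and 4 also hold, with the same proofs, when each member keeps its perturbation through all iterations. They therefore apply to the large sample form of EnRML without the model mismatch term.

Theorem 4 identifies a computational advantage of weights that remains when the posterior is attainable. The likelihood in its proof lies between $e^{-1/2}$ and $1$. Importance sampling then needs a number of model runs independent of $d$, while linear updates need more than $d/4$ iterations. On the other hand, the cost in Theorem 3 is polynomial in $L$ and $1/\lambda$, whereas the weights may vary by a factor $e^{L^2/2}$. For well separated modes $\lambda$ can be very small, and we make no claim of efficiency in that case.

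### 4.1 Comparison on simple models

Take a standard Gaussian prior.

For $\mathcal G(x)=x^2$, the covariance in (2.2) vanishes. The large sample form of ES-MDA never leaves the prior, although the posterior is bimodal for large $y$. This is the difficulty described in Remark 5 of [20]. By Theorem 1, other coefficients recover the entire posterior to any accuracy.

For $\mathcal G(x)=\sin x$, we have $\Lambda=2\pi\mathbb Z$ and $U$ is a multiple of $X$. By Theorem 2, there is an open set of data for each of which the bias of all linear smoothers is bounded away from zero, whatever the number of iterations.

For $\mathcal G(x)=x_2\cos x_1+x_3\sin x_1$, the periods are $2\pi\mathbb Z\,e_1$. Given $X_1$, the prediction is always standard normal. The posterior is therefore attainable for all data, despite the discrete period.

## 5 Summary and conclusions

We have studied which posteriors can be approximated by repeated linear updates with a shared gain. For continuous models that are not affine and have no nonzero period, all densities can. For Gaussian priors and noise, the only obstruction is information in the data about the components associated with the periods. Under A2 and A3, with relaxation steps allowed, the worst-case number of iterations for a fixed small accuracy and a fixed sufficiently large $L$ is of order $d$.

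Theorems 1 and 2 give no rate, and Algorithm 1 is not proposed for budgets of ten or twenty iterations. It remains to find how much of the bias can be removed within such a budget by gains estimated from the ensemble.

## Appendix: Proofs of the lemmas and theorems

We use the following standard fact [18]. If $\rho$ is a smooth positive probability density and $\nabla\log\rho$ is globally Lipschitz, the law of the solution of $dX=\nabla\log\rho(X)\,dt+\sqrt2\,dW$ converges to $\rho$ from every initial law.

### Proof of Lemma 1

Call a map *realizable* on a compact set $\Omega$ if it is a uniform limit on $\Omega$ of compositions of noise-free updates. These compositions are continuous on $\mathbb R^d$. Hence, if $T$ is realizable on $\Omega$ and $T'$ is realizable on $T(\Omega)$, then $T'\circ T$ is realizable on $\Omega$.

Every update acts weakly continuously on laws, so it preserves $\mathcal R$. Consequently, if $\nu\in\mathcal R$ and $T$ is realizable on compact sets of $\nu$-measure arbitrarily close to one, the image of $\nu$ under $T$ lies in $\mathcal R$.

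(a) Sums are obtained by composition, positive multiples by rescaling $t$, and translates by conjugation with shifts. If $V_n\in\mathcal C$ and $V_n\to V$ locally uniformly, then

$$\limsup_{t\downarrow0}t^{-1}\inf_T\sup_{x\in\Omega}|T(x)-x-tV(x)|\le\sup_\Omega|V-V_n|\to0,$$

where the infimum is over compositions. Thus $V\in\mathcal C$.

Let $V\in\mathcal C$ be smooth, and suppose that its flow $F^V$ from $\Omega$ exists up to time $t$. Choose the maps $T_s$ for a compact neighborhood of the trajectories. The errors of the iterates of $T_s$ satisfy $e_{k+1}\le(1+Cs)e_k+o(s)$, as for Euler's method. Taking $s=t/n$ shows that $F_t^V$ is realizable on $\Omega$.

Finally, with $[V_1,V_2]=DV_2\,V_1-DV_1\,V_2$, we have

$$F_s^{-V_2}\circ F_s^{-V_1}\circ F_s^{V_2}\circ F_s^{V_1}(x)=x+s^2[V_1,V_2](x)+O(s^3)$$

locally uniformly. Taking $s=\sqrt t$ proves the assertion about brackets.

(b) For $u\in\mathbb R^d$, take $b=0$, $K=\epsilon ue_1^T$ and $k=(\epsilon^2R_{11})^{-1}$. The update is

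$$x\mapsto x+u\big(\zeta+\epsilon(y_1-\mathcal G_1(x))\big),\qquad\zeta\sim N(0,1).$$

For each $x$, its law converges in total variation to that of $x+u\zeta$ as $\epsilon\to0$. By dominated convergence and repetition, both $\mathcal R$ and the set of attainable laws are closed under Gaussian convolution.

Now let $\nu\in\mathcal R$ have a density, and let $\nu_n\to\nu$ weakly, where the $\nu_n$ are produced by linear smoothers. Put $\phi_s=N(0,s^2I)$. The attainable densities $\nu_n*\phi_s$ converge pointwise to $\nu*\phi_s$, and hence in total variation by Scheffé's lemma. Since $\|\nu*\phi_s-\nu\|\to0$ as $s\to0$, the law $\nu$ is attainable.

(c) Alternate the flow $F^V_{t/n}$ with convolution by $N(0,(t/n)BB^T)$. Both operations preserve $\mathcal R$. Since $V$ is globally Lipschitz, this splitting scheme converges in law to the diffusion. □

### Proof of Lemma 2

Define

$$\mathcal A=\{f\in C^\infty(\mathbb R^d):\ fu\in\mathcal C\text{ for all }u\in\mathbb R^d\}.$$

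By Lemma 1(a), this is a translation invariant vector space that contains every smooth locally uniform limit of its elements. It is therefore closed under differentiation. It contains the constants and, by Riemann sums of translates, all convolutions of components of $\mathcal G$ with smooth compactly supported functions. In particular, a common period of the elements of $\mathcal A$ belongs to $\Lambda$.

Let

$$\mathcal M=\{\omega\in C^\infty(\mathbb R^d):\ \omega\mathcal A\subset\mathcal A\}.$$

This is a translation invariant algebra with the same closure property, and $1\in\mathcal M\subset\mathcal A$.

*Step 1: construction of multipliers.* Fix $u\in\mathbb R^d$ and let a prime denote $\partial_u$. For $f,\varphi\in\mathcal A$ and $w\in\mathbb R^d$,

$$[fu,\varphi w]=f\varphi'w-\varphi(\partial_wf)u.$$

It follows that

$$[fu,\varphi'w]-[f'u,\varphi w]+[(\partial_wf)u,\varphi u]=(f\varphi''-f'\varphi')w.$$

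As $w$ is arbitrary,

$$f\varphi''-f'\varphi'\in\mathcal A.\tag{A.1}$$

Thus the operator $S_\alpha f=\alpha f'-\alpha'f$ preserves $\mathcal A$ whenever $\alpha\in\partial_u\mathcal A$. For two such functions $\alpha,\beta$, direct calculation gives

$$S_\beta S_\alpha f'+S_{\beta'}S_\alpha f=\alpha\beta f'''+(\alpha'\beta'-\alpha''\beta-\alpha\beta'')f'+(\alpha'\beta''-\alpha''\beta')f.$$

The first two terms on the right are symmetric in $\alpha$ and $\beta$. Subtracting the identity with $\alpha$ and $\beta$ interchanged shows that $\alpha'\beta''-\alpha''\beta'\in\mathcal M$. This is a form of the Wronskian identity for vector fields on a line; see [17]. We conclude that

$$\mathcal W(\varphi,\chi):=\varphi''\chi'''-\varphi'''\chi''\in\mathcal M\tag{A.2}$$

for all $\varphi,\chi\in\mathcal A$ and all directions $u$.

*Step 2: $\mathcal M$ contains a nonconstant function $\omega$.* Choose $u$ and $x_0$ with $\omega'(x_0)\ne0$. By the closure property, $e^{s\omega}\in\mathcal M$ for all real $s$. For $f\in\mathcal A$, the expression $\mathcal W(e^{s\omega}f,e^{-s\omega})$ is a polynomial in $s$ with values in $\mathcal M$. Its coefficient of $s^5$ is $-2(\omega')^5f$. Hence

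$$(\omega')^5f\in\mathcal M\qquad\text{for all }f\in\mathcal A.$$

Suppose that $\mathcal M$ does not separate $x$ and $x+p$. By translation invariance, $p$ is a period of every element of $\mathcal M$. Applying this to $(\omega')^5$ and $(\omega')^5f$ gives $f(x_0+p)=f(x_0)$ for all $f\in\mathcal A$. Translation invariance of $\mathcal A$ then gives $p\in\Lambda$.

Thus $\mathcal M$ separates the points of $\mathbb R^d/\Lambda$. By the Stone–Weierstrass theorem, every smooth $\Lambda$-periodic function is a locally uniform limit of elements of $\mathcal M$, and so belongs to $\mathcal A$. This proves (i).

*Step 3: $\mathcal M$ consists of constants.* Differentiating (A.2) along $u$ and translating $\chi$, we obtain

$$\varphi''(x)\chi''''(z)=\varphi''''(x)\chi''(z)\qquad\text{for all }x,z.$$

For each $u$ there is consequently a constant $\kappa_u$ such that

$$\partial_u^2(\partial_u^2-\kappa_u)f=0\qquad\text{for all }f\in\mathcal A.\tag{A.3}$$

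The coordinate directions show that $\dim\mathcal A\le4^d$. In particular, the components of $\mathcal G$, being limits of their mollifications, belong to $\mathcal A$.

The complexification of $\mathcal A$ is the direct sum of the joint generalized eigenspaces of the partial derivatives. These have the form $e^{\gamma\cdot x}P_\gamma$, where $\gamma\in\mathbb C^d$ and $P_\gamma$ is a space of polynomials containing $1$.

Suppose first that an exponent $\gamma\ne0$ occurs. For the open dense set of $u$ with $\gamma\cdot u\ne0$, (A.3) gives $\kappa_u=(\gamma\cdot u)^2$. The only possible nonzero exponents are therefore $\pm\gamma$. The nonzero roots of $z^2(z^2-\kappa_u)$ are simple and the zero root is double. Hence $P_{\pm\gamma}$ contains only constants and $P_0$ only affine functions.

If $\ell\in P_0$ were nonconstant, (A.1) with $f=\ell$ and $\varphi=e^{\gamma\cdot x}$ would put the nonconstant polynomial $(\gamma\cdot u)^2\ell-(\gamma\cdot u)\ell'$ in $P_\gamma$. So $P_0$ also contains only constants. Since $\mathcal A$ is real, $\bar\gamma=\pm\gamma$. This gives the second or third space in (iii).

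Suppose next that $\mathcal A$ consists of polynomials, with maximal degree $k$. If $k\le1$, we have (ii). Otherwise take $f\in\mathcal A$ with nonzero homogeneous part $f_k$ of degree $k$, and choose $u$ with $f_k(u)\ne0$. On the line $x=su$, the polynomial $ff''-(f')^2\in\mathcal A$ has leading term $-kf_k(u)^2s^{2k-2}$. Thus $2k-2\le k$, and $k=2$.

Let $\mathcal L$ be the space of linear forms in $\mathcal A$. For $f\in\mathcal A$, the function $f''$ is constant, so (A.1) gives $(f')^2\in\mathcal A$. The linear part $\ell$ of $f'$ therefore satisfies $\ell\in\mathcal L$ and $\ell^2\in\mathcal A$. By diagonalization, the quadratic part of $f$ is a linear combination of such squares. Hence $\mathcal A$ is spanned by $1$, $\mathcal L$ and some squares of elements of $\mathcal L$. If $\dim\mathcal L=1$, we obtain the first space in (iii).

If $\dim\mathcal L\ge2$, choose linear coordinates with $x_1,x_2,x_1^2\in\mathcal A$. For $\ell\in\mathcal L$ and $f\in\mathcal A$, the identity $[\ell u,fw]=\ell f'w-\ell(w)fu$ shows that $\ell f'\in\mathcal A$. Therefore $x_1x_2$ and $x_2^2$ belong to $\mathcal A$. But for every $w$,

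$$[x_1^2e_2,\ x_1x_2w+w_1x_2^2e_2]=x_1^3w.$$

This gives $x_1^3\in\mathcal A$, contradicting $k=2$. □

### Proof of Lemma 3

*Step 1: quadratic maps are realizable.* In the quadratic case, put $s=x$ and $I=\mathbb R$. In the exponential case, differentiation shows that $\mathcal A$ contains $e^t$ or $e^{-t}$. After changing the sign of $v$ if necessary, assume the former, and put $s=e^{-t}$ and $I=(0,\infty)$.

We work in the coordinate $s\in I$. In both cases the fields $\pm\partial_s$ and $\pm s\partial_s$ belong to $\mathcal C$. An increasing affine map is the time-one flow of an affine field, whose trajectories are monotone. It is therefore realizable on any compact subset of $I$ that it maps into $I$.

Choose a nonaffine component $f$ of $\mathcal G$ and a point $x_0$ with $f'(x_0)f''(x_0)\ne0$. The update

$$x\mapsto x-\frac{f(x)-f(x_0)}{f'(x_0)}$$

has a nondegenerate critical point. Denote this map in the coordinate $s$ by $T$, its critical point by $s_0$, and a nearby point with negative derivative by $s_1$. As $\epsilon\downarrow0$, locally uniformly in $s$,

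$$\frac{T(s_0+\epsilon(s-a))-T(s_0)}{\epsilon^2}\to\tfrac12T''(s_0)(s-a)^2,\qquad\frac{T(s_1+\epsilon s)-T(s_1)}{\epsilon}\to T'(s_1)s.$$

Let $\mathcal P$ be the set of finite compositions of polynomials of degree one or two. Intermediate images can be kept in $I$ by adding constants. The two limits therefore show that every $P\in\mathcal P$ is realizable on each compact subset of $I$ that it maps into $I$.

*Step 2: finitely many atoms can be moved independently.* Let $z_1,\dots,z_n$ be distinct. We claim that the vectors $(P(z_1),\dots,P(z_n))$, $P\in\mathcal P$, are dense in $\mathbb R^n$. Using affine maps, we may assume $|z_i|<1/2$ and consider targets in $(-1,1)^n$.

Let $a$ be uniform on $(-1/4,1/4)$ and put $\vartheta_i=\arccos(z_i+a)$. For a nonzero integer vector $k$, the function $k\cdot\vartheta$ is analytic in $a$. It is nonconstant, because the derivative of its continuation is unbounded as $a\uparrow1-\max\{z_i:k_i\ne0\}$. So $k\cdot\vartheta$ has a density, and the Riemann–Lebesgue lemma gives

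$$\mathbf E\exp(\mathrm i\,2^jk\cdot\vartheta)\to0.$$

Thus $2^j\vartheta$ modulo $2\pi$ converges in law to the uniform distribution on the torus. Since $\cos(2^j\vartheta_i)$ is the $j$th iterate of $s\mapsto2s^2-1$ at $z_i+a$, the claim follows.

*Step 3: atoms can be split.* We use the period-doubling cascade of the quadratic family [8] in the following form. For each $k\ge0$, there is a quadratic map $Q$ of a compact interval into itself with an interior cycle $z_1,\dots,z_{2^k}$ such that points immediately to the left and right of $z_i$ converge, under iteration of $Q^{\circ 2^{k+1}}$, to points $z_i^-$ and $z_i^+$, respectively. The $2^{k+1}$ limits are distinct. This is the situation just after the cycle of period $2^k$ has doubled. By affine conjugation, we may place the interval inside $I$.

We prove by induction that $\mathcal R$ contains all averages of $2^k$ point masses in $I$. For $k=0$, use that constant maps are limits of increasing affine maps.

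Given the assertion for $k$, place the atoms at the points $z_i$ and add a small Gaussian perturbation in the original coordinate, using Lemma 1(b). Each atom sends half of its mass to either side. Iterate $Q^{\circ2^{k+1}}$, and then let the variance tend to zero. This shows that the uniform law on the points $z_i^\pm$ belongs to $\mathcal R$. Steps 1 and 2 move these atoms arbitrarily close to any prescribed positions, which completes the induction.

Averages of $2^k$ point masses, $k\ge0$, are weakly dense in the set of probability measures. □

### Proof of Theorem 1

Suppose that $\mathcal G$ is not affine and $\Lambda=\{0\}$. Case (iii) of Lemma 2 can then occur only for $d=1$ and one of the first two spaces, where Lemma 3 applies.

In case (i), let $\rho$ be a finite Gaussian mixture with common covariance $s^2I$. The field $\nabla\log\rho$ is smooth and globally Lipschitz. By Lemma 1(c) and convergence of the Langevin diffusion, $\rho\in\mathcal R$. Such mixtures are weakly dense. In both cases, Lemma 1(b) proves the first assertion.

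For the converse, an affine model maps a Gaussian prior only to Gaussian laws, whose limits are Gaussian. If $\Lambda\ne\{0\}$, take $p_1,\dots,p_q$ as in Theorem 2 and let $\nu_p$ denote the translate of $\nu$ by $p$. For $c\in(0,\infty)^q$, define the overlap

$$O_c(\nu)=(\nu\wedge c_1\nu_{p_1}\wedge\dots\wedge c_q\nu_{p_q})(\mathbb R^d),$$

where $\wedge$ is the minimum of measures. This functional is continuous in total variation.

The transition kernel $H$ of a linear smoother satisfies $\nu_pH=(\nu H)_p$ for $p\in\Lambda$. The image under $H$ of the minimum above is therefore dominated by $\nu H$ and by each $c_i(\nu H)_{p_i}$. Since $H$ preserves mass, $O_c(\nu H)\ge O_c(\nu)$. Hence

$$O_c(\nu)\ge O_c(\mu)\qquad\text{for every attainable }\nu.\tag{A.4}$$

Under A2 we have $O_c(\mu)>0$, while $O_c(\nu)=0$ for a density whose support has diameter less than $|p_1|$. □

### Proof of Theorem 2

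The class (2.1) is invariant under affine changes of coordinates, so assume $\mu=N(0,I)$. Let $E$ be the span of $\Lambda$ and write $x=(a,z)\in E\times E^\perp$. The variable $U$ is an invertible linear function of $a$.

*Sufficiency.* Suppose that $U$ and $\mathcal G(X)$ are independent. If $\mathcal G$ is affine, one Kalman update with $k=1$ is exact.

Suppose that $\mathcal G$ is not affine and Lemma 2(iii) holds. The trigonometric space is excluded, because there $E=\mathbb R^d$ and independence would make $\mathcal G$ constant. For the other two spaces, $\pi$ is the product of a one-dimensional posterior along $v$ and the prior on $v^\perp$. Updates in the direction $v$ act only on the first factor, so Lemmas 3 and 1(b) apply.

It remains to treat case (i). The function $\Phi=-\log g$ is continuous, nonnegative and $\Lambda$-periodic. Mollifying it and multiplying by cutoffs in $z$ gives smooth, nonnegative, $\Lambda$-periodic functions $\Phi_n\to\Phi$ pointwise. Since $E/\Lambda$ is compact, each $\Phi_n$ has bounded derivatives of all orders. Lemma 1(c) therefore applies to

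$$da=0,\qquad dz=-(z+\nabla_z\Phi_n(a,z))\,dt+\sqrt2\,dW.$$

Letting $t\to\infty$ for each fixed $a$ gives $\mu(da)\,\pi_n(dz\mid a)\in\mathcal R$, where

$$\pi_n(dz\mid a)\propto e^{-|z|^2/2-\Phi_n(a,z)}\,dz.$$

By dominated convergence, $\mu(da)\,\pi(dz\mid a)\in\mathcal R$. Independence gives $\mathbf E[g(X)\mid a]=\mu(g)$, so $a$ has the same law under $\pi$ as under $\mu$. Hence $\pi\in\mathcal R$, and Lemma 1(b) shows that it is attainable.

*Necessity.* Since $g$ is $\Lambda$-periodic,

$$\frac{\pi_y(x-p_i)}{\pi_y(x)}=\frac{\mu(x-p_i)}{\mu(x)}=e^{p_i\cdot x-|p_i|^2/2}=:\ell_i(x).$$

With $f_c=\min\{1,c_1\ell_1,\dots,c_q\ell_q\}$, we get

$$O_c(\pi_y)=\pi_y(f_c),\qquad O_c(\mu)=\mu(f_c)=\mathbf E\,\pi_Y(f_c).\tag{A.5}$$

For any law $\nu$, the numbers $\nu(f_c)$, $c\in(0,\infty)^q$, determine the law of $U$ under $\nu$. Indeed, if $S$ is an independent standard exponential variable, then

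$$\nu(f_c)=\mathbf P\big(\log\ell_i(X)+S>-\log c_i\text{ for all }i\big).$$

These numbers determine the law of $(\log\ell_i(X)+S)_i$. The characteristic function of $(S,\dots,S)$ has no zeros, so they also determine the law of $(\log\ell_i(X))_i$, which is a translate of $U$.

Suppose that $U$ and $\mathcal G(X)$ are dependent. The characteristic function of $\eta$ has no zeros, so $U$ and $Y$ are dependent. For some $c$, the function $y\mapsto\pi_y(f_c)$ is therefore nonconstant. It is continuous, and $Y$ has a positive density. By (A.5), $O_c(\pi_y)<O_c(\mu)$ on a nonempty open set. For these data, (A.4) shows that $\pi_y$ is not attainable. □

### Proof of Theorem 3

We use whitened coordinates and write $C$ for absolute constants. By A3, $|\nabla\Phi|\le L^2$ and $\nabla\Phi$ is $2L^2$-Lipschitz. Also $h^2\le2\tau$, since $\tau\le1$.

*Step 1: one pair of updates.* Gaussian integration by parts in the exact expression (2.3) gives

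$$\mathbf E\Delta(x,\Xi)=-h^2\psi(x),\qquad\psi(x)=\mathbf E[Dr(x+h\Xi r(x))]^Tr(x).$$

Consequently,

$$|\psi|\le L^2,\qquad|\psi-\nabla\Phi|\le L^3h\sqrt d\le L^3\sqrt{2\delta}.\tag{A.6}$$

If $r(x)=0$, then $\Delta=0$. Otherwise put

$$e=r(x)/|r(x)|,\qquad\xi=\Xi e,\qquad s=h|r(x)|,\qquad w=r(x)-r(x+s\xi).$$

The Laplacian of $r$ has norm at most $L\sqrt d$, and $s\sqrt d\le\sqrt2$. The heat equation gives $|\mathbf Ew|\le\frac12s^2L\sqrt d\le sL$. The Gaussian Poincaré inequality then gives $\mathbf E|w|^2\le2s^2L^2$. Gaussian concentration for the $sL$-Lipschitz function $e\cdot w$ gives $\mathbf E(e\cdot w)^4\le Cs^4L^4$; see [2] for both inequalities.

Since $\Xi(I-ee^T)$ is independent of $\xi$,

$$\mathbf E|\Xi w|^2\le\mathbf E\big[|\xi|^2(e\cdot w)^2\big]+d\,\mathbf E|w|^2\le Cds^2L^2.$$

As $\Delta=h\Xi w$, we obtain

$$\mathbf E|\Delta(x,\Xi)|^2\le CL^4\tau\delta.\tag{A.7}$$

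*Step 2: separation of the gain noise.* Let $X_j$ be a member after $j$ cycles. With a Brownian motion $W$ independent of the gains and of $X_0$, we may write

$$X_{j+1}=e^{-\tau}\big(X_j+\Delta(X_j,\Xi_j)\big)+\sqrt2\int_{j\tau}^{(j+1)\tau}e^{-((j+1)\tau-t)}\,dW_t.$$

Define $M_0=0$ and

$$M_{j+1}=e^{-\tau}\big(M_j+\Delta(X_j,\Xi_j)+h^2\psi(X_j)\big).$$

The term added to $M_j$ is centered given the past. By (A.7),

$$\mathbf E|M_{j+1}|^2\le e^{-2\tau}\big(\mathbf E|M_j|^2+CL^4\tau\delta\big),\qquad\text{so}\qquad\mathbf E|M_j|^2\le CL^4\delta.\tag{A.8}$$

Put $\theta=\sqrt\delta$. Starting at $Z_0=X_0$, define

$$dZ_t=-(Z_t+\psi(X_j))\,dt+\sqrt2\,dW_t,\qquad j\tau\le t<(j+1)\tau\le T,$$

$$dZ_t=\big(-Z_t+\theta^{-1}e^{-(t-T)}M_n\big)\,dt+\sqrt2\,dW_t,\qquad T\le t\le T+\theta.$$

Since $e^{-\tau}h^2=1-e^{-\tau}$, we have $Z_{j\tau}=X_j-M_j$. The second equation restores $e^{-\theta}M_n$. Thus $Z_{T+\theta}$ is exactly the output of the final relaxation step.

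*Step 3: comparison with the Langevin diffusion.* Write the drift of $Z$ as $-Z_t-\nabla\Phi(Z_t)+u_t$. On $[0,T]$, the process $Z$ is a stationary Ornstein–Uhlenbeck process plus a path whose speed is at most $2L^2$. Hence $\mathbf E|Z_t-Z_{j\tau}|^2\le C\delta$ on the $j$th interval. There $u_t=\nabla\Phi(Z_t)-\psi(X_j)$, and (A.6) and (A.8) give

$$\mathbf E|u_t|^2\le CL^8\delta.$$

On the final interval, $\mathbf E|u_t|^2\le2L^4+CL^4\delta/\theta^2\le CL^4$.

Condition on all the gains. Then $W$ is still a Brownian motion, and $u$ is adapted and bounded. Let $\rho_t$ be the law at time $t$ of the Langevin diffusion for $\pi$ started from $\mu$. Girsanov's theorem bounds the relative entropy by

$$\mathbf E\,\mathrm{KL}(\nu_\Xi\,|\,\rho_{T+\theta})\le\tfrac14\int_0^{T+\theta}\mathbf E|u_t|^2\,dt\le C\big(L^8\delta T+L^4\sqrt\delta\big).$$

Pinsker's and Jensen's inequalities give the first term of (3.2). Since $d\mu/d\pi\le e^{L^2/2}$, the Poincaré inequality gives $\|\rho_t-\pi\|\le e^{L^2/4-\lambda t}$. This proves (3.2).

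For the last assertion, take

$$\delta=\frac{c\,\varepsilon^2}{L^8(T_0+\varepsilon^{-2})},\qquad n=\lceil T_0d/\delta\rceil,$$

with a sufficiently small absolute constant $c$. □

### Proof of Theorem 4

Let $\chi$ be a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $d\ge4$, take

$$\mu=N(0,I),\qquad y=0,\qquad R=1,\qquad\mathcal G(x)=\chi(|x|-\sqrt d).$$

The Hessian of $\mathcal G$ has one eigenvalue $\chi''$ and $d-1$ eigenvalues $\chi'/|x|$, and it vanishes for $|x|<\sqrt d-1$. Hence A3 holds with an absolute constant $L$.

The gains and shifts of at most $d/4$ updates span a space of dimension at most $d/2$. Let $P$ be the orthogonal projection onto a subspace of dimension $k=\lfloor d/2\rfloor$ orthogonal to this space. The updates leave $PX$ unchanged, and the relaxation steps preserve its standard Gaussian law. For $A=\{|Px|^2>k\}$, it follows that $\nu(A)=\mu(A)\to1/2$ as $d\to\infty$.

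Under the prior, the central limit theorem gives

$$\Big(\frac{|PX|^2-k}{\sqrt{2k}},\ |X|-\sqrt d\Big)\Rightarrow\Big(\zeta_1,\ \frac{\zeta_1+\zeta_2}{2}\Big),$$

where $\zeta_1,\zeta_2$ are independent standard normal variables. With $f=e^{-\chi^2/2}$, we obtain

$$\pi(A)\to\frac{\mathbf E\big[f((\zeta_1+\zeta_2)/2)\,\mathbf 1_{\{\zeta_1>0\}}\big]}{\mathbf E f((\zeta_1+\zeta_2)/2)}>\frac12.$$

The inequality holds because $s\mapsto\mathbf Ef((s+\zeta_2)/2)$ is strictly increasing. By rotational invariance, neither $\mu(A)$ nor $\pi(A)$ depends on the choice of $P$. Thus $\pi(A)-\nu(A)\ge c>0$ for all sufficiently large $d$, uniformly over the coefficients. □
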